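# On the Degree of Liapunov Functionals for Linear H-Valued Robbins–Monro Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Ali and Elnagar [1], following Yin and Zhu [2], study a continuous truncated Robbins–Monro process in Hilbert space under a pointwise Liapunov condition. We determine what this condition gives for a bounded linear regression operator $A$ on a separable space. It holds exactly when $e^{-tA}$, $t\ge0$, is bounded and has no nonzero recurrent vector.

If $A$ is skew-adjoint and its spectrum has lower box dimension at most $\alpha\in(0,1)$, then every polynomial Liapunov functional has degree at least $2\lceil1/\alpha\rceil$. For each $\alpha$ some operator attains this bound. This extends the Putnam–Kato theorem from quadratic functionals to all degrees.

For the gain $1/(1+t)$ and centred, square integrable, i.i.d. errors, a polynomial functional of degree at most three forces weak convergence of the linear process. For an explicit $A$ with a strongly convex quartic functional, and such errors without atoms, the process almost surely has no weak limit. Thus the convergence theorem of [1] fails in infinite dimension, even in the weak topology.

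## 1. Formulation of the problem

Let $H\ne\{0\}$ be a real separable Hilbert space. Fix $x^*\in H$ and radii $\|x^*\|<M(1)\le M(2)\le\cdots$ tending to infinity. The process of [1] solves

$$\frac{dx(t)}{dt}=-a(t)f(x(t))+a(t)\xi(t),\qquad x(0)=x^*, \tag{1.1}$$

with the truncations of Chen and Zhu [3]: the $n$-th run ends when $\|x(t)\|$ exceeds $M(n)$, and the next run starts from $x^*$.

Theorems 1 and 2 of [1] state that, under A1–A4 below, the truncations stop and $x(t)$ converges to the zero $\theta$ of $f$. That paper admits linear $f$, and suggests a locally quadratic Liapunov functional when $f$ is differentiable at $\theta$. We ask which linear operators satisfy the assumptions, how complicated the functional must be, and what convergence it ensures.

We therefore take

$$f(x)=Ax,\qquad \theta=0,\qquad T_t=e^{-tA},$$

with $A$ bounded and linear. A *polynomial* is a finite sum of diagonals of bounded multilinear forms.

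For skew-adjoint $A$, the operators $T_t$ are isometries, and $E(A)$ denotes the spectrum of $|A|=(-A^2)^{1/2}$. For compact $E\subset\mathbb R$, let $N(E,\delta)$ be the least number of intervals of length $\delta$ covering $E$. The lower and upper box dimensions of $E$ are the lower and upper limits of $\log N(E,\delta)/\log(1/\delta)$ as $\delta\to0$.

## 2. Assumptions

The conditions of [1] are the following.

**A1:** $a(t)>0$, $a(t)\to0$, $\int^\infty a=\infty$ and $|a'/a|=O(a)$.

**A2:** $\xi$ has locally integrable paths, and $a(t)\int_0^t\xi\to0$ almost surely.

**A3:** $f(\theta)=0$, and $f$ is bounded and uniformly continuous on bounded sets.

**A4:** Some $V\in C^2(H)$, bounded on bounded sets, satisfies

$$V(\theta)=0,\qquad \lim_{\|x\|\to\infty}V(x)=\infty,\qquad V(x)>0,\quad V'(x)f(x)>0\quad(x\ne\theta).$$

For our $f$, A3 is automatic, and A4 forces $A$ to be injective.

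**Remark 1:** Quadratic functionals are well understood. The inequality $V'(x)Ax\ge c\|x\|^2$ corresponds to exponential stability (Datko [4]). For skew-adjoint $A$, pointwise positivity is a positive commutator condition, and it forces absolutely continuous spectrum (Putnam [5], Kato [6]). This is the closest earlier result, and it is the first case of Theorem 2 below (see Remark 3). We know of no earlier version for higher degrees.

In finite dimension, obstructions to polynomial functionals are known for nonlinear fields and for switched systems (cf. [7], [8], [9]). Here they arise for a single linear operator.

Theorem 1 is a smooth, coercive Hilbert space counterpart of Auslander's theorem on recurrence and continuous Liapunov functions [10]. Unitary groups without eigenvectors that are not weakly stable are classical (cf. [11]). The new point of our examples is that they have polynomial Liapunov functionals.

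**Example 1 (digit operators):** Let $m_n\ge2$ be integers, and let $\rho_n$ be a probability on $\{0,\dots,m_n-1\}$. Put

$$Q_0=1,\quad Q_n=m_1\cdots m_n,\qquad \Omega=\prod_{n\ge1}\operatorname{supp}\rho_n,\qquad \sigma=\bigotimes_{n\ge1}\rho_n,\qquad \lambda(d)=\sum_{n\ge1}\frac{d_n}{Q_n}.$$

Let $H=L^2(\Omega,\sigma;\mathbb C)$ with the real inner product $\operatorname{Re}\int x\bar y\,d\sigma$, and let $Ax=-2\pi i\lambda x$. Then $A$ is skew-adjoint, $T_tx=e^{2\pi it\lambda}x$, and

$$N(E(A),2\pi/Q_n)\le\prod_{l\le n}|\operatorname{supp}\rho_l|. \tag{2.1}$$

**Example 2 (biased coin):** Call the pair $m=2$, $\rho=(3/4,1/4)$ the *biased digit*. The *biased coin operator* is the digit operator in which every pair $(m_n,\rho_n)$ is the biased digit.

**Remark 2:** Several of our tools are borrowed. Lemma 3.1 uses the power-sum construction of small sample spaces with limited independence (cf. [12]). The random digit sets of Lemma 3.2(b) follow Körner [13] and Chen and Seeger [14]. The induction over digits in Lemma 3.3 is the tensorization familiar from hypercontractivity.

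The Fourier restriction estimates of [14] could also be used to build polynomial functionals. Those measures have decaying Fourier transforms, however, so their orbits converge weakly. We avoid this by allowing dependent copies of the spectral measure.

## 3. Main Results

We begin with three lemmas. The first gives the lower bound, and the other two give the examples. Integrals over the circle $\mathbb T$ and its powers are taken with Haar probability measure.

**Lemma 3.1:** *Let $j\ge1$, and let $F\ge0$ on $\mathbb T^N$ be a linear combination of monomials $z_{l_1}\cdots z_{l_r}\bar z_{l_{r+1}}\cdots\bar z_{l_{2j}}$, $0\le r\le2j$. Then*

$$\int_{\mathbb T}F(w,\dots,w)\,dw\le(2\max(N,j))^j\int_{\mathbb T^N}F(z)\,dz.$$

**Proof:** Choose a prime $p$ with $\max(N,j)<p\le2\max(N,j)$. For $w\in\mathbb T$ and $b\in\mathbb F_p^j$, put

$$z_l(w,b)=w\exp\big(2\pi i(b_1l+\dots+b_jl^j)/p\big),\qquad 1\le l\le N.$$

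The mean of a monomial over $(w,b)$ is zero unless $r=j$ and the lists $(l_1,\dots,l_j)$ and $(l_{j+1},\dots,l_{2j})$ have equal power sums of orders $1,\dots,j$ modulo $p$. By Newton's identities and the choice of $p$, the lists are then permutations of each other, and the monomial is identically one.

Every monomial therefore has the same mean over $(w,b)$ as over $\mathbb T^N$. Hence

$$\int F(z)\,dz=p^{-j}\sum_b\int F(z(w,b))\,dw.$$

All terms are nonnegative, and keeping only $b=0$ proves the lemma. ∎

We say that $(m,\rho)$ has *$k$-constant $C$* if some probability $\nu$ on $(\operatorname{supp}\rho)^k$ satisfies

$$\int\prod_{i=1}^kg_i(d^i)\,h(d^1+\dots+d^k)\,d\nu\le C\prod_{i=1}^k\|g_i\|_{L^2(\rho)}\Big(\frac1m\sum_{s=0}^{m-1}h(s)^2\Big)^{1/2} \tag{3.1}$$

for all $g_i\ge0$ and all $m$-periodic $h\ge0$ on $\mathbb Z$. Necessarily $C\ge1$.

**Lemma 3.2:** *Let $k\ge2$.*

*(a) The biased digit has $k$-constant $1$.*

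*(b) Suppose that $N\ge k$ and $\eta:=k^2/N+\big(m/\binom Nk\big)^{1/2}\le1/16$. Then, for some $\rho$ with at most $N$ atoms, $(m,\rho)$ has $k$-constant $(1+\sqrt\eta)/(1-2\sqrt\eta)$.*

**Proof:** (a) For $k=2$, take $\nu(0,0)=1/2$ and $\nu(0,1)=\nu(1,0)=1/4$. Let $g_1$ have values $p,p'$ and $g_2$ have values $q,q'$ at $0,1$. By Cauchy–Schwarz in $h$, it is enough to show that

$$\tfrac12p^2q^2+\tfrac18(pq'+p'q)^2\le\tfrac1{16}(3p^2+p'^2)(3q^2+q'^2).$$

Sixteen times the right side minus the left side equals

$$(pq-p'q')^2+(pq'-p'q)^2\ge0.$$

For $k>2$, adjoin $k-2$ independent digits of law $\rho$. Condition on them and use $\|g\|_{L^1(\rho)}\le\|g\|_{L^2(\rho)}$.

(b) Let $Y_1,\dots,Y_N$ be independent and uniform modulo $m$, with empirical law $\rho$. Let $\mu(s)$ be the proportion of $k$-subsets $I$ with $\sum_{i\in I}Y_i\equiv s$. These subset sums are uniform and pairwise independent. Thus $\operatorname{Var}\mu(s)\le1/\big(m\binom Nk\big)$, and we can fix an outcome with

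$$\sum_s|\mu(s)-1/m|\le\big(m/\tbinom Nk\big)^{1/2}.$$

Let $\kappa$ be the $k$-fold convolution of $\rho$ modulo $m$. Among $k$ independent uniform indices, a repetition has probability at most $k^2/(2N)$. Hence $\sum_s|\kappa(s)-1/m|\le\eta$.

Put $G=\{s:\kappa(s)\le(1+\sqrt\eta)/m\}$. Outside $G$ we have $\kappa(s)-1/m\ge\kappa(s)\sqrt\eta/2$, so $\kappa(G)\ge1-2\sqrt\eta$. Let $\nu$ be $\rho^{\otimes k}$ conditioned on the sum lying in $G$ modulo $m$. By Cauchy–Schwarz for $\rho^{\otimes k}$, the left side of (3.1) is at most

$$\kappa(G)^{-1}\prod_i\|g_i\|_{L^2(\rho)}\Big(\sum_{s\in G}\kappa(s)h(s)^2\Big)^{1/2}.$$

This gives the stated constant. ∎

**Lemma 3.3:** *In Example 1, suppose that $(m_n,\rho_n)$ has $k$-constant $C_n$, with $C=\prod C_n<\infty$. Then A4 holds with a strongly convex polynomial of degree $2k$.*

**Proof:** *Step 1: a product inequality.* Let $\nu$ be the measure on $\Omega^k$ obtained as the product of the measures $\nu_n$ in (3.1). Put $S=\lambda(d^1)+\dots+\lambda(d^k)$. We claim that

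$$\int\prod_i|g_i(d^i)|\,|h(S)|\,d\nu\le C\prod_i\|g_i\|\;\|h\|_{L^2(0,1)} \tag{3.2}$$

for continuous $g_i$ on $\Omega$ and continuous $1$-periodic $h$.

Let $g_{i,n}$ be the $L^2$ norm of $g_i$ in its first $n$ digits, which is a function of the later digits. Put

$$h_n(u)=\Big(\frac1{Q_n}\sum_{s=0}^{Q_n-1}|h(u+s/Q_n)|^2\Big)^{1/2},\qquad S_n=\sum_i\sum_{l>n}\frac{d^i_l}{Q_l},\qquad I_n=\int\prod_ig_{i,n}(d^i)\,h_n(S_n)\,d\nu.$$

The left side of (3.2) is $I_0$. Fix all digits beyond the $n$-th. The function $s\mapsto h_{n-1}(S_n+s/Q_n)$ is $m_n$-periodic and has mean square $h_n(S_n)^2$. Thus (3.1) gives $I_{n-1}\le C_nI_n$. By uniform continuity, $g_{i,n}\to\|g_i\|$ and $h_n\to\|h\|_{L^2(0,1)}$ uniformly. This proves (3.2).

*Step 2: integrability along orbits.* By (3.2) with $h=1$, the form $\int\prod g_i(d^i)\,d\nu$ extends to a complex $k$-linear form on $H$ of norm at most $C$. Let $B(x)$ be its diagonal. For a constant function $c$, we have $B(c)=c^k$.

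For continuous $x$ and $l\in\mathbb Z$,

$$B(T_lx)=\int\prod_ix(d^i)\,e^{2\pi ilS}\,d\nu.$$

Taking trigonometric polynomials $h$ in (3.2) gives, by duality, $\sum_l|B(T_lx)|^2\le C^2\|x\|^{2k}$. This extends to all $x\in H$ by density. Replace $x$ by $T_tx$ and integrate over $0\le t\le1$ to obtain

$$\int_{\mathbb R}|B(T_tx)|^2dt\le C^2\|x\|^{2k}. \tag{3.3}$$

*Step 3: strict positivity.* Let $B^{(n)}$ and $T^{(n)}$ be the corresponding objects for the sequence $(m_l,\rho_l)_{l>n}$. For an initial word $w=(d_1,\dots,d_n)$ of a point of $\Omega$, put

$$x_w=x(w,\cdot),\qquad P_w(x)=|B^{(n)}(x_w)|^2.$$

Each $P_w$ is a real homogeneous polynomial of degree $2k$. Up to a scalar of modulus one, $(T_tx)_w$ equals $T^{(n)}_{t/Q_n}x_w$. So (3.3) gives $\int_{\mathbb R} P_w(T_tx)\,dt\le C_w\|x\|^{2k}$ with $C_w<\infty$.

Let $x\ne0$. Martingale convergence, applied to $x$ and $|x|^2$, gives a point of $\Omega$ and a constant $c\ne0$ such that $\|x_w-c\|\to0$ along the initial words of that point. The multilinear forms all have norm at most $C$, so $B^{(n)}(x_w)\to c^k$. Hence $P_w(x)>0$ for some $w$.

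There are countably many words. For sufficiently small weights $\varepsilon_w>0$, the sum $P=\sum\varepsilon_wP_w$ is therefore a homogeneous polynomial, positive away from $0$, and

$$W(x):=\int_0^\infty P(T_tx)\,dt\le\|x\|^{2k}.$$

By polarization, $W$ is a homogeneous polynomial of degree $2k$. Differentiating along orbits gives $W'(x)Ax=P(x)$. Set

$$V(x)=\|x\|^2+\|x\|^{2k}+\varepsilon W(x).$$

The norm is conserved along orbits, so $V'(x)Ax=\varepsilon P(x)$ and A4 holds. The Hessian of $\|x\|^{2k}$ is at least $2k\|x\|^{2k-2}I$, while $\|W''(x)\|\le\text{const}\cdot\|x\|^{2k-2}$. Thus $V''\ge2I$ for small $\varepsilon>0$. ∎

**Theorem 1:** *A bounded linear operator $A$ satisfies A4 if and only if*

$$K:=\sup_{t\ge0}\|T_t\|<\infty\qquad\text{and}\qquad\liminf_{t\to\infty}\|T_tx-x\|>0\quad\text{for all }x\ne0. \tag{3.4}$$

*In that case $V$ can be taken of class $C^\infty$.*

**Proof:** Under A4, $V$ decreases strictly along each nonzero orbit. Orbits are therefore bounded, and $K<\infty$ by uniform boundedness. If $T_{t_n}x\to x\ne0$ with $t_n\to\infty$, then $V(x)\le V(T_1x)<V(x)$, which is impossible.

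Conversely, assume (3.4). Fix a smooth nondecreasing $\psi$ that vanishes exactly on $(-\infty,0]$ and equals $1$ on $[1,\infty)$.

*A strictly decreasing part.* For $z\ne0$, choose $c,\tau>0$ with $\|T_tz-z\|\ge c$ for $t\ge\tau$. Choose $0<r<\|z\|$ with $2r(K+1)\le c$. If $\|y-z\|<2r$ and $t\ge\tau$, then $\|T_ty-z\|>2r$. So the times at which any given orbit visits the open ball of radius $2r$ about $z$ lie in an interval of length $\tau$. Put

$$\varphi_z(x)=\psi(1-\|x-z\|^2/r^2),\qquad W_z(x)=\int_0^\infty\varphi_z(T_tx)\,dt.$$

If $\|x-x_0\|<r/K$ and $\varphi_z(T_tx)\ne0$, then $\|T_tx_0-z\|<2r$. Near any $x_0$, the integral thus extends over a fixed interval of length $\tau$. It follows that $W_z$ is smooth, with $\|W_z^{(j)}\|\le\tau K^j\sup\|\varphi_z^{(j)}\|$. Also $W_z(0)=0$ and $W_z'(x)Ax=\varphi_z(x)$.

Countably many sets $\{\varphi_{z_n}>0\}$ cover $H\setminus\{0\}$. Choose $\varepsilon_n>0$ so that $W=\sum\varepsilon_nW_{z_n}$ converges uniformly, together with each derivative. Then $W$ is bounded, and $W(x)>0$ and $W'(x)Ax>0$ for $x\ne0$.

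*A coercive part.* Let $q(x)=K^2\operatorname{LIM}_t\|T_tx\|^2$, where LIM is a translation invariant mean on $[0,\infty)$. This is a bounded quadratic form, constant on orbits, and $q(x)\ge K^2\inf_{t\ge0}\|T_tx\|^2$. For $n\ge1$, put

$$G_n(x)=\int_0^\infty\psi(\|T_tx\|^2-q(x)-n)\,dt,\qquad U=q+\sum_{n\ge1}\psi(G_n).$$

Given $x_0$, there is a $t_0$ with $K^2\|T_{t_0}x\|^2<q(x)+1$ for $x$ near $x_0$. For such $x$, the integrand vanishes when $t\ge t_0$. Hence $G_n$ is smooth. It is nonincreasing along orbits and vanishes where $K^2\|x\|^2\le n$. So $U$ is smooth, nonnegative, bounded on bounded sets and nonincreasing along orbits, with $U(0)=0$.

Finally, $\|T_tx\|\ge e^{-\|A\|}\|x\|$ for $0\le t\le1$. Thus $G_n(x)\ge1$ whenever $n+1\le e^{-2\|A\|}\|x\|^2-q(x)$. Counting these $n$ gives $U(x)\ge e^{-2\|A\|}\|x\|^2-2$. The functional $V=U+W$ satisfies A4. ∎

**Theorem 2:** *Let $A$ be bounded, injective and skew-adjoint. Suppose that, for an integer $k\ge1$,*

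$$\liminf_{\delta\to0}\delta\,N(E(A),\delta)^k=0. \tag{3.5}$$

*If $V$ is of class $C^{2k+1}$ and $V'(x)Ax\ge0$ near $0$, then $V'(x)Ax=o(\|x\|^{2k+1})$.*

*Consequently, if $E(A)$ has lower box dimension at most $\alpha\in(0,1)$, every polynomial satisfying A4 has degree at least $2\lceil1/\alpha\rceil$. If that dimension is zero, no functional satisfying A4 is analytic at $0$.*

**Proof:** Let $V_n$ be the homogeneous Taylor term of $V$ of degree $n$, and put $P_n(x)=V_n'(x)Ax$. Then

$$V'(x)Ax=\sum_{n=1}^{2k+1}P_n(x)+o(\|x\|^{2k+1}).$$

Suppose that some $P_n$ is nonzero, and let $P=P_n$ be the first. It is nonnegative, so $n=2j$ with $1\le j\le k$.

In the polar decomposition $A=JL$, $L=|A|$, the operator $J$ is orthogonal, commutes with $L$, and satisfies $J^2=-I$. We use $J$ as multiplication by $i$.

Partition $E(A)$ into $N\le N(E(A),\delta)$ nonempty Borel sets of diameter at most $\delta$. Let $\Pi_l$ be the corresponding spectral projections of $L$, and choose $\lambda_l$ in the $l$-th set. Put

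$$L_0=\sum_l\lambda_l\Pi_l,\qquad U_z=\sum_lz_l\Pi_l\quad(z\in\mathbb T^N).$$

Then $\|L-L_0\|\le\delta$, and each $U_z$ is an isometry.

Fix a unit vector $x$. By invariance of Haar measure, $\int V_n(e^{itL_0}U_zx)\,dz$ does not depend on $t$. Its derivative at $t=0$ vanishes, so

$$\int P(U_zx)\,dz=\int V_n'(U_zx)\,i(L-L_0)U_zx\,dz\le c\delta,\qquad c=\sup_{\|y\|=1}\|V_n'(y)\|.$$

Lemma 3.1 applies to $F(z)=P(U_zx)$ and yields

$$\int_{\mathbb T}P(wx)\,dw\le c\,\delta\,(2\max(N,j))^j.$$

By (3.5), the right side has lower limit zero as $\delta\to0$. The integrand on the left is continuous and nonnegative, so $P(x)=0$. Since $x$ was arbitrary, this is a contradiction. Hence $P_1=\dots=P_{2k+1}=0$, which proves the first assertion.

If the lower box dimension is at most $\alpha$, then (3.5) holds whenever $k\alpha<1$. Take $k=\lceil1/\alpha\rceil-1$. A polynomial of degree at most $2k+1$ with $V'(x)Ax\ge0$ then has $V'(x)Ax\equiv0$, so it violates A4.

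In dimension zero, every $P_n$ vanishes. An analytic $V$ then has $V'(x)Ax=0$ near $0$, again violating A4. ∎

**Remark 3:** Theorem 2 may be applied on spectral subspaces. Suppose that a skew-adjoint $A$ satisfies A4 with a polynomial of degree at most $2k+1$. Then the spectral measure of $|A|$ vanishes on every compact $E$ with $\liminf_{\delta\to0}\delta N(E,\delta)^k=0$. For $k=1$ these are exactly the compact Lebesgue null sets, and we recover the absolute continuity theorem of Remark 1.

**Theorem 3:**

*(a) The biased coin operator satisfies A4 with a strongly convex polynomial of degree $4$.*

*(b) For each $\alpha\in(0,1)$, there is a digit operator $A$ for which $E(A)$ has upper box dimension at most $\alpha$, and A4 holds with a strongly convex polynomial of degree $2\lceil1/\alpha\rceil$.*

*(c) For the operators in (a) and (b), no orbit $T_tx$ with $x\ne0$ has a weak limit as $t\to\infty$.*

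*(d) There is a digit operator with $E(A)$ of box dimension zero that satisfies A4 with a $C^\infty$ functional.*

By Theorem 2, the degree in (b) is minimal. Thus every even number from $4$ on is the least degree for some linear operator. The operator in (d) has no functional that is analytic at $0$.

**Proof:** (a) Apply Lemmas 3.2(a) and 3.3 with $k=2$.

(b) Let $k=\lceil1/\alpha\rceil$. For large $j$, apply Lemma 3.2(b) with $m=2^j$ and $N=\lceil j^42^{\alpha j}\rceil$. Since

$$\binom Nk\ge(N/k)^k\ge k^{-k}j^{4k}2^j,$$

we have $\eta=O(j^{-4})$. The resulting digit has $k$-constant $1+O(j^{-2})$.

List these digits for $j=j_0,j_0+1,\dots$, and follow each by two biased digits. The product of the constants is finite, so Lemma 3.3 gives the functional.

At the end of the $j$-th block, $\log_2Q_n=j^2/2+O(j)$. The binary logarithm of the right side of (2.1) is at most $\alpha j^2/2+O(j\log j)$. The ratio of the values of $\log Q_n$ at consecutive block ends tends to one. Hence the upper box dimension is at most $\alpha$.

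(c) There are infinitely many $n$ for which digits $n+1$ and $n+2$ are biased. For such $n$,

$$e^{2\pi iQ_n\lambda}=(-1)^{d_{n+1}}\;i^{d_{n+2}}\;e^{i\pi u/2},$$

where $u\in[0,1]$ depends only on the later digits. The three factors are independent. Their means have moduli at least $1/2$, $3/4$ and $1/\sqrt2$, whose product exceeds $1/4$.

Approximating $|x|^2$ in $L^1(\sigma)$ by functions of finitely many digits, we obtain

$$\limsup_{t\to\infty}\Big|\int(T_tx)\,\bar x\,d\sigma\Big|\ge\tfrac14\|x\|^2.$$

So a nonzero orbit does not tend weakly to $0$. Any weak limit would be fixed by all $T_t$ and would lie in $\ker A=\{0\}$. Hence there is none.

(d) Take $m_n=2^n$. Write $\hat\rho(u)=\sum_s\rho(s)e^{2\pi ius}$, and let $\gamma_n$ be the uniform law on $\{0,\dots,m_n-1\}$. There is a $\rho_n$ with $O(n)$ atoms such that

$$\sup_u|\hat\rho_n(u)-\hat\gamma_n(u)|\le1/10.$$

Indeed, the difference is $1$-periodic and $4\pi m_n$-Lipschitz, so it suffices to bound it by $1/20$ at $300m_n$ equally spaced points. By Hoeffding's inequality, the empirical law of $O(\log m_n)$ samples from $\gamma_n$ does this with positive probability.

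The logarithm of the right side of (2.1) is now $O(n\log n)$, while $\log_2Q_n\sim n^2/2$. Hence the box dimension is zero.

For $t\ge1/2$, choose $n$ with $Q_{n-1}/2\le t<Q_n/2$. Then

$$|\hat\gamma_n(t/Q_n)|\le\frac1{m_n\sin(\pi/(2m_n))}\le\frac1{\sqrt2},$$

so $|\hat\rho_n(t/Q_n)|\le0.9$. If $x$ does not depend on $d_n$, integration in that digit gives $|\langle T_tx,x\rangle|\le0.9\|x\|^2$. Functions of finitely many digits are dense, so

$$\liminf_{t\to\infty}\|T_tx-x\|^2\ge\|x\|^2/5\qquad(x\in H).$$

Theorem 1 now applies. ∎

## 4. Asymptotic property

We return to the truncated process (1.1). Let $a(t)=1/(1+t)$, which satisfies A1, and put $s(t)=\log(1+t)$.

**Theorem 4:** *Let $A$ be bounded and satisfy A4. Let $\xi(t)=\xi_n$ on $[n,n+1)$, where $\xi_0,\xi_1,\dots$ are i.i.d., centred and square integrable. Then A2 holds, and almost surely there are finitely many truncations. Moreover:*

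*(a) If A4 holds with a polynomial of degree at most $3$, then $x(t)\to0$ weakly, almost surely.*

*(b) If $A$ is skew-adjoint and the law of $\xi_0$ has no atoms, there is a random vector $Z$ such that, almost surely, $Z\ne0$ and $\|x(t)-T_{s(t)}Z\|\to0$. For the operators of Theorem 3(a) and (b), the process then almost surely has no weak limit.*

**Proof:** The series $\sum(1+n)^{-2/3}\xi_n$ converges almost surely, as its partial sums form an $L^2$-bounded martingale. By Kronecker's lemma,

$$\Xi(t):=\int_0^t\xi(u)\,du=O((1+t)^{2/3}),$$

which gives A2. If $\tau\le t$ belong to the same run, then

$$x(t)=T_{s(t)-s(\tau)}x(\tau)+R(\tau,t),\qquad R(\tau,t)=\int_\tau^tT_{s(t)-s(u)}a(u)\xi(u)\,du. \tag{4.1}$$

For any $\tau\le t$, integration by parts gives

$$R(\tau,t)=a(t)\Xi(t)-a(\tau)T_{s(t)-s(\tau)}\Xi(\tau)-\int_\tau^ta(u)^2T_{s(t)-s(u)}(A-I)\Xi(u)\,du.$$

Since $K<\infty$ by Theorem 1, there is a finite random $C$ with

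$$\sup_{t\ge\tau}\|R(\tau,t)\|\le C(1+\tau)^{-1/3}\qquad(\tau\ge0). \tag{4.2}$$

Every run is thus bounded by $K\|x^*\|+C$. As $M(n)\to\infty$, the truncations stop.

(a) The polynomial $V'(x)Ax$ is nonnegative, vanishes at $0$, and has degree at most $3$. It is therefore a quadratic form $\|Gx\|^2$ with $G$ self-adjoint. By A4, $G$ is injective, so it has dense range.

For each $y$, we have $\int_0^\infty\|GT_ty\|^2dt\le V(y)$, and the integrand has bounded derivative. Hence $GT_ty\to0$. Since the orbit is bounded and $G$ has dense range, $T_ty\to0$ weakly.

For $\tau$ beyond the last truncation, (4.1) and (4.2) now give

$$\limsup_{t\to\infty}|\langle x(t),v\rangle|\le C(1+\tau)^{-1/3}\|v\|\qquad(v\in H).$$

Let $\tau\to\infty$.

(b) Here $T_t$ is an isometry for every real $t$. By (4.1) and (4.2), $T_{-s(t)}x(t)$ is Cauchy. Call its limit $Z$. On the event that no truncation occurs in $[n,\infty)$,

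$$Z=T_{-s(n)}x(n-)+B_n\xi_n+\int_{n+1}^\infty T_{-s(u)}a(u)\xi(u)\,du,\qquad B_n=\int_n^{n+1}T_{-s(u)}a(u)\,du.$$

The three terms on the right are defined almost surely on the whole probability space, and they are independent. For large $n$,

$$B_n=\big(s(n+1)-s(n)\big)\,T_{-s(n)}\,(I+o(1))$$

is invertible, so the middle term has no atoms. Their sum therefore vanishes with probability zero. Taking the union over large $n$ shows that $Z\ne0$ almost surely. The last assertion follows from Theorem 3(c). ∎

**Remark 4:** Under A2 alone, the finiteness of the truncations also fails. For skew-adjoint $A$ and $v\ne0$, take $\xi(t)=T_{s(t)}v/(1+s(t))$. This tends to zero, so A2 holds. In (4.1),

$$R(\tau,t)=\log\frac{1+s(t)}{1+s(\tau)}\;T_{s(t)}v$$

is unbounded in $t$, so every run ends.

Theorems 1 and 2 of [1] therefore need a further hypothesis in infinite dimension. Their proofs use a positive lower bound for $V'(x)f(x)$ on bounded regions away from $\theta$, and A4 does not provide one without compactness. For linear $f$ and the gain and errors of Theorem 4, weak convergence survives for polynomial functionals up to degree three. It is lost at degree four, even under strong convexity.
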